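# Averaging Before Maximizing: Goldstein Local Minimax Points Cost a Factor of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonconvex–strongly-concave minimax problems with only a Lipschitz gradient, Goldstein second-order stationarity has been defined through the primal function: one maximizes first and averages nearby Hessians afterwards. We study the opposite order. A *Goldstein local minimax point* is an almost stationary point at which one average of nearby Hessians of the objective has an almost positive semidefinite Schur complement.

We determine the cost of finding such points in terms of the total dimension $d$, the initial gap $\Delta$, the smoothness constant $\ell$ and the radius $\delta$. Suppose that the players have comparable dimensions and the gradient tolerance is $\ell\delta$. Fix a sufficiently large condition number and a sufficiently small relative curvature tolerance. Then the randomized oracle complexity is $\widetilde\Theta(d\Delta/(\ell\delta^2))$ whenever $1\lesssim\Delta/(\ell\delta^2)\lesssim d$.

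The upper bound uses only gradients. The lower bound allows derivatives of all orders. It holds on instances whose starting point is already a Goldstein second-order stationary point of the primal function.

## 1 Introduction

We study the nonconvex–strongly-concave (NC–SC) problem

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}f(x,y),\tag{1.1}$$

where $\nabla f$ is $\ell$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave. Its primal function is $P(x):=\max_yf(x,y)$, and $y^\star(x)$ denotes the maximizer. For a symmetric block matrix $H$ with $H_{yy}\prec0$, the Schur complement is

$$S(H):=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}.$$

If $f$ is $C^2$, then $\nabla^2P(x)=S(\nabla^2f(x,y^\star(x)))$. So the second-order condition for minimizing $P$ coincides with the condition $S(\nabla^2f)\succeq0$ for a local minimax point (Jin et al., 2020). Methods that assume a Lipschitz Hessian use this identity to find second-order stationary points (SOSPs) (Luo et al., 2022; Ma et al., 2026).

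Without Hessian regularity, Guan & So (2026a;b) and Lei et al. (2026) replace the Hessian by the convex hull of the Hessians in a ball of radius $\delta$. Anonymous (2026) applies this construction to $P$. The resulting method, SMCN, finds a point at which an average of nearby Hessians of $P$ is almost positive semidefinite.

Averaging, however, does not commute with the Schur complement. Since

$$a^\top S(H)a=\max_e\ (a,e)^\top H(a,e),\tag{1.2}$$

the map $S$ is matrix convex, and averaging can destroy positivity. For example,

$$H_\pm=\begin{pmatrix}-1/4&\pm1\\ \pm1&-1\end{pmatrix}\quad\text{satisfy}\quad S(H_\pm)=\tfrac34,\qquad S\Big(\frac{H_++H_-}2\Big)=-\tfrac14.\tag{1.3}$$

An average of primal Hessians lets the maximizing player use a different linear response at each averaged point. It does not provide one quadratic game that passes the local minimax test. This leads to the following question.

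> *How hard is it to find a point at which a single averaged Hessian of $f$ passes the local minimax test?*

We show that the cost is linear in the dimension, up to logarithms. Theorem 4.1 gives a first-order method with this dependence. Theorem 5.1 shows that it cannot be improved, even with derivatives of all orders, and that the dimension multiplies the factor $\Delta/(\ell\delta^2)$. Table 1 places these bounds beside the closest results.

**Table 1:** Oracle complexity for $m=n$ and fixed $\ell,\mu,\Delta$.

| Result | Hessians averaged | Algorithms | Oracle calls |
|---|---|---|---|
| Guan & So (2026a)\*; Anonymous (2026) | of $P$ | randomized, first order | $\widetilde O(n^2\varepsilon^{-9}+n^3\varepsilon^{-7})$ |
| Guan & So (2026b)\* | of $P$ | deterministic, second order | $\Omega(n)$ |
| **Theorem 4.1** | of $f$ | randomized, first order | $\widetilde O(n\delta^{-2}\varepsilon_2^{-6})$ |
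| **Theorem 5.1** | of $f$ | randomized, any order | $\widetilde\Omega(n\min\{\delta^{-2},n\})$ |

\* These works treat minimization. In the first row, all tolerances equal $\varepsilon$. In the last two, $\varepsilon_2$ is the curvature tolerance and the gradient tolerance is $\ell\delta$.

At first order, Shi & Luo (2026) study Goldstein stationarity of both $f$ and $P$, and we borrow their joint smoothing of $f$. At second order, lower bounds such as that of Arjevani et al. (2020) concern the Hessian at one point. Guan & So (2026a, Conjecture 6.1) conjecture that no dimension-free randomized algorithm finds Goldstein SOSPs in minimization. Theorem 5.1 proves the analogue for local minimax points, with the sharp power of the dimension. It does not decide their conjecture, because its mechanism is (1.3), which needs two players.

## 2 Preliminaries

**Notation.** Put $z=(x,y)$, $d=n+m$, $\kappa=\ell/\mu$ and $\Pi(x,y)=(0,y)$. Norms are Euclidean or spectral, and $\mathbb B$ is the closed unit ball. Tildes hide logarithmic factors.

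### 2.1 Goldstein Local Minimax Points

Let $h$ have a Lipschitz gradient. Its Clarke Hessian $\partial_C^2h(z)$ is the convex hull of all limits of $\nabla^2h(z')$ as $z'\to z$ through points of twice differentiability. Its Goldstein Hessian is the compact convex set

$$\partial_\delta^2h(z):=\operatorname{conv}\bigcup_{\|z'-z\|\le\delta}\partial_C^2h(z').$$

Every $H\in\partial^2_\delta f(z)$ satisfies $\|H\|\le\ell$ and $H_{yy}\preceq-\mu I$, so $S(H)$ is defined.

**Definition 2.1.** A point $z$ is an *$(\varepsilon_1,\varepsilon_2,\delta)$-Goldstein local minimax point* (GLMP) of $f$ if

$$\|\nabla f(z)\|\le\varepsilon_1\qquad\text{and}\qquad S(H)\succeq-\varepsilon_2I\ \text{ for some }H\in\partial_\delta^2f(z).$$

One matrix must serve for all directions. The definition of a Goldstein SOSP lets the matrix depend on the direction, although the output of SMCN also comes with a single matrix.

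If $\nabla^2f$ is $\rho$-Lipschitz, then (1.2) shows that a GLMP satisfies the classical condition $S(\nabla^2f(z))\succeq-(\varepsilon_2+(1+\kappa^2)\rho\delta)I$. In general, Definition 2.1 relaxes the following necessary condition, proved in Appendix A.

**Proposition 2.1.** *If $\bar x$ is a local minimizer of $P$, then $(\bar x,y^\star(\bar x))$ is a $(0,0,0)$-GLMP of $f$.*

### 2.2 Randomized Smoothing

Let $f_\sigma(z):=\mathbb Ef(z+\sigma\xi)$, where $\xi$ is uniform on $\mathbb B\subset\mathbb R^d$.

**Theorem 2.1** (Guan & So, 2026a, Theorem 3.1). *The function $f_\sigma$ is twice differentiable, with $\nabla f_\sigma(z)=\mathbb E\nabla f(z+\sigma\xi)$ and $\nabla^2f_\sigma(z)=\mathbb E\nabla^2f(z+\sigma\xi)$. Its gradient is $\ell$-Lipschitz. Its Hessian is $(c\ell\sqrt d/\sigma)$-Lipschitz for an absolute constant $c\ge1$.*

Consequently, $f_\sigma$ is $\mu$-strongly concave in $y$, and

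$$|f_\sigma-f|\le\tfrac12\ell\sigma^2,\qquad\|\nabla f_\sigma-\nabla f\|\le\ell\sigma,\qquad\nabla^2f_\sigma(z)\in\partial_\sigma^2f(z).\tag{2.1}$$

## 3 Algorithmic Framework

**Assumption 3.1.** The gradient of $f$ is $\ell$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly concave. The starting point $z_0=(x_0,y_0)$ satisfies

$$P(x_0)-\inf P+\|\nabla_yf(z_0)\|^2/\mu\le\Delta.$$

Let $\varepsilon_1,\delta>0$ and $0<\varepsilon_2\le\ell$. To describe and analyze the method, we divide $f,\mu,\Delta,\varepsilon_1,\varepsilon_2$ by $\ell$, so that $\ell=1$. Set

$$\sigma=\min\Big\{\frac\delta2,\frac{\varepsilon_1}{35\kappa^2}\Big\},\quad\rho=\frac{c\sqrt d}\sigma,\quad\lambda=\frac{\varepsilon_2}{8\kappa},\quad s=\frac\lambda{2\rho\sqrt\kappa},\quad b=\Big\lceil\frac{3\cdot10^5\kappa^4}{\lambda^2}\Big\rceil.$$

Write $F=f_\sigma$. We use the merit function and surrogate Hessian of Ma et al. (2026):

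$$\mathcal M(z):=F(z)+2\kappa\|\nabla_yF(z)\|^2,\qquad Q(H):=H+8\kappa H\Pi H.$$

Gradient differences of $F$ are estimated by

$$\widehat D_b(z,v):=\frac1b\sum_{j=1}^b\big[\nabla f(z+\sigma\xi_j+v)-\nabla f(z+\sigma\xi_j)\big],$$

with fresh uniform samples $\xi_j\in\mathbb B$ at every call. The method has two loops.

- **Outer loop:** Take ascent or descent steps until $\nabla f$ is small.
- **Inner loop:** Perform a *walk*, moving with random signs along negative directions of $Q(\nabla^2F)$. The directions come from the subroutine Search of Lemma 4.2.

**Algorithm 1**

```
z ← z₀
loop
    g ← ∇f(z)
    if ‖g_y‖ > 5κσ:           y ← y + g_y
    else if ‖g_x‖ > 30κ²σ:    x ← x − σ g_x/‖g_x‖
    else (walk):
        z̄ ← z;   q ← (1/b) Σ_j ∇_y f(z + σξ_j)
        loop
            z′ ← z + (0,q)
            if ‖z′ − z̄‖ > σ:   z ← z′ and leave the walk
            w ← Search(z′)
            if w = none:        return z̄
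            h ← (0,q) ± s·w     (uniformly random sign)
            q ← q + [D̂_b(z,h)]_y;   z ← z + h
```

The difficulty is that a walk may take on the order of $d$ steps of length about $\sigma/\sqrt d$. Estimating $\nabla_yF$ to that accuracy by plain sampling would cost another factor of $d$. We use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), with a batch size independent of $d$, and let its error grow far beyond the step length. The analysis treats this error as a linear tilt of $F$. Because the tilt is a martingale, its fluctuations cost little in expectation. Random signs for curvature steps also appear in Fang et al. (2018).

## 4 Convergence Results

### 4.1 Negative Curvature

**Lemma 4.1.** *If $\|H\|\le1$, $H_{yy}\preceq-I/\kappa$ and $Q(H)\succeq-4\lambda I$, then $S(H)\succeq-\varepsilon_2I$.*

**Lemma 4.2.** *Let $Q=Q(\nabla^2F(z))$ and $\eta'\in(0,1)$. There is a procedure $\mathrm{Search}(z)$ that uses $\widetilde O(\kappa^6\varepsilon_2^{-3})$ gradients and, with probability at least $1-\eta'$, does one of the following:*

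1. *It returns a unit vector $w$ with $w^\top Qw\le-\lambda$.*
2. *It returns "none", and $Q\succeq-4\lambda I$.*

The proofs are in Appendix B.

### 4.2 Decrease of the Merit Function

**Lemma 4.3.** *Each ascent or descent step of the outer loop decreases $\mathcal M$ by at least $\sigma^2$.*

For the analysis, we say that a run *halts* when Search returns either "none" or a vector with $w^\top Qw>-\lambda$.

**Lemma 4.4.** *Consider a walk from $\bar z$, stopped when it leaves the ball or halts. Let $\tau$ be its number of iterations, $z'$ the point computed in its last iteration, and $\mathsf p$ the probability that it halts. Then*

$$\mathbb E\mathcal M(z')\le\mathcal M(\bar z)-\frac{\lambda s^2}{16}\,\mathbb E\tau+\sigma^2\mathsf p.$$

### 4.3 Oracle Complexity

We state the upper bound in the original units.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds. Let $\eta\in(0,1)$ and $\sigma=\min\{\delta/2,\varepsilon_1/(35\kappa^2\ell)\}$. With $O(\log(2/\eta))$ restarts, Algorithm 1 returns an $(\varepsilon_1,\varepsilon_2,\delta)$-GLMP with probability at least $1-\eta$. The number of gradient evaluations is*

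$$\widetilde O\left(d\,\kappa^{10}\Big(\frac\ell{\varepsilon_2}\Big)^6\Big(\kappa+\frac\Delta{\ell\sigma^2}\Big)\right).$$

Lemmas 4.3 and 4.4 and the theorem are proved in Appendix C.

## 5 A Matching Lower Bound

In this section, a query returns the value and all derivatives of $f$ at a point. The algorithm only has to output a GLMP. It need not exhibit the matrix $H$.

**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Put $\underline d=\min\{n,m\}$ and $r=\max\{\delta,\varepsilon_1/\ell\}$, and suppose that*

$$\underline d\ge C_0,\qquad\kappa\ge C_0,\qquad\varepsilon_2\le c_0\ell,\qquad\Delta\ge C_0\ell r^2.$$

*Then there is a distribution on $C^\infty$ functions satisfying Assumption 3.1, with $z_0=0$, for which the following hold.*

1. *A randomized algorithm that makes fewer than*
$$c_0\,\frac{\underline d}{\log\underline d}\,\min\Big\{\frac\Delta{\ell r^2},\ \frac{\underline d}{\log\underline d}\Big\}$$
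*queries outputs an $(\varepsilon_1,\varepsilon_2,\delta)$-GLMP with probability at most $3/\underline d$.*
2. *For every instance, $\nabla P(0)=0$ and $\partial_r^2P(0)$ contains a positive definite matrix.*

**Corollary 5.1.** *Fix $\kappa\ge C_0$ and $\varepsilon_2/\ell\le c_0$. Let $m\asymp n$, $\varepsilon_1=\ell\delta$ and $C_0\le\Delta/(\ell\delta^2)\le d$. The randomized complexity of finding a GLMP with probability $2/3$ is $\widetilde\Theta(d\Delta/(\ell\delta^2))$, both with gradients and with derivatives of all orders.*

**Proof sketch.** We arrange $N\approx d/\log d$ hidden planes in a row. Up to a small error, the Hessian in plane $i$ is $(1-\theta_i)H_++\theta_iH_-$, with $H_\pm$ from (1.3). The sequence $\theta_i$ starts at $1$ and varies slowly in $i$. Until the algorithm has discovered half of the planes, its mean over the second half is small throughout the Goldstein ball.

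These three properties survive convex combinations. Every averaged Hessian therefore has a plane with $\theta_i\approx1/2$, where its Schur complement is negative. Each query reveals only a constant number of planes. We call this gadget a *lock*, and we force the algorithm to open about $\Delta/(\ell r^2)$ locks in turn.

### 5.1 One Lock

Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $\beta>0$ be a sufficiently small absolute constant, and put

$$\Lambda=e^{2/\beta},\qquad E=\lceil\log_2(3\Lambda)\rceil.$$

Below, $C$ denotes constants depending only on $\chi$, and $C_\beta$ denotes constants that may also depend on $\beta$. Their values may change from line to line.

Let $N\ge\Lambda$ be even, and let $U=(u_1,\dots,u_N)$ be orthonormal in $\mathbb R^p$. For $z=(x,y)\in\mathbb R^p\times\mathbb R^p$, write $x_i=\langle u_i,x\rangle$, $y_i=\langle u_i,y\rangle$ and $t_i=N(x_i^2+y_i^2)$. Define

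$$\psi(t)=(1-\chi(t))\int_0^t\chi(\xi/\Lambda)\,d\xi,\qquad W_i=1+2^{1-i}\Lambda+\sum_{j=1}^N2^{-|i-j|}\psi(t_j),$$

$$\theta_i=1-\chi(\beta\log W_i),\qquad B(z)=I-2\sum_{i=1}^N\theta_iu_iu_i^\top.$$

Thus $\theta_i=0$ if $W_i\le\sqrt\Lambda$, and $\theta_i=1$ if $W_i\ge\Lambda$. The logarithmic cutoff is a classical way to change a mixed derivative while keeping the other second derivatives almost fixed. Next, put

$$g(z)=-\tfrac58\|x\|^2+y^\top B(z)x,\qquad D(z)=\begin{pmatrix}-\frac54I&B(z)\\B(z)&0\end{pmatrix},$$

$$\phi(z)=\chi\big(\tfrac\beta4\log(1+\|z\|^2)\big),\qquad\mathrm{key}(z)=1-\chi\Big(\frac1N\sum_{j>N/2}t_j\Big).$$

The function $\phi$ equals $1$ when $1+\|z\|^2\le\Lambda^2$, and it vanishes near every $z$ with $\|z\|\ge\Lambda^2$. The lock has one more scalar argument $\omega$:

$$L_U(z,\omega)=\phi(z)\big[g(z)-\beta\,\mathrm{key}(z)\arctan\omega\big].$$

**Lemma 5.1.** *The following hold everywhere.*

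1. *$\|\nabla_zL_U-\phi Dz\|\le C\beta(1+\|z\|)$ and $\|\nabla_{zz}^2L_U-\phi D\|\le C\beta$. The value, gradient and Hessian of $L_U$ are bounded by $C_\beta$.*
2. *$\theta_1=1$, $|\theta_{i+1}-\theta_i|\le C\beta$, and $\|B(z)x\|^2\ge\|x\|^2-\Lambda$.*
3. *If $i\ge0$ and $t_j\le1$ for all $j>i$, then $\theta_j=0$ for all $j>i+E$.*

**Lemma 5.2.** *Suppose that $\mathrm{key}(z)<1$. If $\bar B$ is a convex combination of matrices $B(z')$ with $\|z'-z\|\le1$, then $\|\bar Bu_i\|\le C\beta$ for some $i$.*

The proofs are in Appendix D.

### 5.2 Locks in Series

Take frames $U_1,\dots,U_J$ as above. Define the scalar functions

$$\zeta(t)=1-\chi(t-2),\qquad\Psi(t)=\int_0^t(1-\chi(\xi))\chi(\xi-4)\,d\xi.$$

Here $\zeta=0$ for $t\le3$ and $\zeta=1$ for $t\ge4$. The function $\Psi$ is bounded and nondecreasing, vanishes for $t\le1$, and has slope $1$ on $[2,5]$. For $\omega\in\mathbb R^J$, let

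$$\alpha_k(\omega)=\chi\Big(16\sum_{j<k}(1-\zeta(\omega_j))^2+16\zeta(\omega_k)^2\Big),\qquad h_0(\omega,z)=\sum_{k=1}^J\alpha_k(\omega)L_{U_k}(z,\omega_k).$$

The supports of the $\alpha_k$ are disjoint. Indeed, $\zeta(\omega_k)<1/2$ on the support of $\alpha_k$, while $\zeta(\omega_k)>1/2$ on the support of $\alpha_{k'}$ for $k'>k$.

Each $\alpha_k$ is $\chi(16\|\cdot\|^2)$ composed with a coordinatewise map, so its gradient and Hessian are bounded by $C$. Hence the value, gradient and Hessian of $h_0$ are bounded by a constant that depends only on $\beta$ and $\chi$. Call this constant $A-1$, and set

$$h(\omega,z)=h_0(\omega,z)-A\sum_{k=1}^J\Psi(\omega_k).$$

We hide $\omega$ by the rotation and clipping technique of Carmon et al. (2020). Let $V=(v_1,\dots,v_J)$ be orthonormal in $\mathbb R^p$, and put $\pi(w)=\chi(\|w\|^2/R^2)w$. The hard instance is

$$f(w,x,y)=\frac\beta{40}\|w\|^2+\frac12\|x\|^2-\frac12\|y\|^2+h(V^\top\pi(w),z).\tag{5.1}$$

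The minimizing player controls $(w,x)$, and the maximizing player controls $y$.

**Lemma 5.3.** *For a suitable $R=C_\beta\sqrt J$, the function (5.1) has the following properties.*

1. *Its gradient is $\ell_0$-Lipschitz with $1\le\ell_0\le C_\beta$, and it is $\frac12$-strongly concave in $y$. Moreover, $\nabla f(0)=0$ and $P(0)-\inf P\le C_\beta J$.*
2. *Every $(\beta/40,1/8,1)$-GLMP satisfies $\langle v_J,\pi(w)\rangle>5$.*
3. *For large $N$, the set $\partial^2_{C_\beta/\sqrt N}P(0)$ contains a positive definite matrix.*

Appendix E proves this lemma and Theorem 5.1.

## 6 Conclusion

When the Hessian is not controlled, the order of averaging and maximizing matters. Averaging first gives a necessary condition for local minimax points. Meeting it approximately costs a factor of the dimension, even on instances where the primal condition holds at the start.

In the regime of Corollary 5.1, our bounds agree up to logarithms in the dimension, the gap and the radius. They do not determine the powers of $\kappa$ and $\varepsilon_2$. For very unequal dimensions, they leave a gap between $\min\{n,m\}$ and $n+m$.

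## A Proof of Proposition 2.1

Let $\bar z=(\bar x,y^\star(\bar x))$. Since $\nabla P(\bar x)=\nabla_xf(\bar z)$, we have $\nabla f(\bar z)=0$.

Let $y_\sigma(x)$ maximize $f_\sigma(x,\cdot)$, and let $\Phi_\sigma(x)$ be the maximum value. By the implicit function theorem, $\Phi_\sigma$ is $C^2$ with Hessian $S(\nabla^2f_\sigma(x,y_\sigma(x)))$. By (2.1), $|\Phi_\sigma-P|\le\ell\sigma^2/2$ and $\|y_\sigma-y^\star\|\le\kappa\sigma$.

Choose a closed ball around $\bar x$ on which $\bar x$ minimizes $P$. Let $x_\sigma$ minimize $\Phi_\sigma(x)+\sigma\|x-\bar x\|^2$ on this ball. Comparison with $\bar x$ gives $\|x_\sigma-\bar x\|^2\le\ell\sigma$. For small $\sigma$, the point $x_\sigma$ is therefore interior, and $H_\sigma=\nabla^2f_\sigma(x_\sigma,y_\sigma(x_\sigma))$ satisfies $S(H_\sigma)\succeq-2\sigma I$.

By (2.1), $H_\sigma$ lies in a Goldstein Hessian of $f$ at $\bar z$ whose radius tends to zero. The map $\partial_C^2f$ is upper semicontinuous with compact convex values (Clarke, 1990, Proposition 2.6.2). So any cluster point $H$ of $H_\sigma$ lies in $\partial_C^2f(\bar z)$, and $S(H)\succeq0$ by continuity. ∎

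## B Proofs of the Curvature Lemmas

### B.1 Proof of Lemma 4.1

Suppose that $a^\top S(H)a<-\varepsilon_2$ for a unit vector $a$. Put $e=-H_{yy}^{-1}H_{yx}a$ and $v=(a,e)$. Then

$$0>a^\top S(H)a=a^\top H_{xx}a-e^\top H_{yy}e\ge-1+\|e\|^2/\kappa,$$

so $\|v\|^2\le2\kappa$. Since $\Pi Hv=0$, we get $v^\top Q(H)v=a^\top S(H)a<-\varepsilon_2\le-4\lambda\|v\|^2$, a contradiction. ∎

### B.2 Proof of Lemma 4.2

We use a power method with gradient differences, as in Allen-Zhu & Li (2018), and the coupling argument of Jin et al. (2017). Put $H=\nabla^2F(z)$ and $G=I-Q/(9\kappa)$, so that $0\preceq G\preceq2I$. Set

$$\gamma=\frac\lambda{9\kappa}\le\frac1{72},\qquad K=\Big\lceil\frac{\log(8\sqrt d)}\gamma\Big\rceil,\qquad\nu=\frac1{18K},\qquad r_0=\frac\nu{2\rho}(1+2\gamma)^{-K}.$$

A *trial* draws $v_0$ uniformly from the sphere of radius $r_0$. For $k=0,\dots,K-1$, it computes

$$a_k=\widehat D_{b'}(z,v_k),\qquad v_{k+1}=v_k-\frac{a_k+8\kappa\widehat D_{b'}(z,\Pi a_k)}{9\kappa}.$$

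It returns $w=v_{k+1}/\|v_{k+1}\|$ as soon as $\|v_{k+1}\|>(1+2\gamma)\|v_k\|$. Search runs up to $K'=\lceil4\log(2/\eta')\rceil$ independent trials, and answers "none" if no trial returns a vector.

**Accuracy.** For fixed samples, $\widehat D_{b'}(z,\cdot)$ is $1$-Lipschitz and vanishes at $0$. Hence all its arguments during a trial have norm at most $\nu/(2\rho)$.

Fix two such arguments $v,v'$. With common samples, $\widehat D_{b'}(z,v)-\widehat D_{b'}(z,v')$ is an average of independent vectors of norm at most $\|v-v'\|$. Its mean is within $\frac\nu2\|v-v'\|$ of $H(v-v')$. By the vector Hoeffding inequality, a batch size $b'=O(\nu^{-2}\log(KK'/\eta'))$ gives

$$\|\widehat D_{b'}(z,v)-\widehat D_{b'}(z,v')-H(v-v')\|\le\nu\|v-v'\|,$$

except with probability $\eta'/(8KK')$.

Apply this to both calls in an iteration. Two trajectories driven by the same samples then satisfy

$$\|(v_{k+1}-v_{k+1}')-G(v_k-v_k')\|\le2\nu\|v_k-v_k'\|\tag{B.1}$$

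at every step up to and including the first return, except with probability $\eta'/(4K')$. The total cost is $O(KK'b')=\widetilde O(\gamma^{-3})$, as claimed.

**A returned vector is correct.** Use (B.1) with the zero trajectory as $v'$. This holds in all trials except with probability $\eta'/4$.

At a return, put $v=v_k/\|v_k\|$ and $\bar w=Gv/\|Gv\|$. Jensen's inequality gives $v^\top G^3v\ge\|Gv\|^3$, so

$$\bar w^\top G\bar w\ge\|Gv\|\ge1+2\gamma-2\nu.$$

Also $\|w-\bar w\|\le4\nu$. Therefore $w^\top Gw\ge1+2\gamma-18\nu\ge1+\gamma$, which means $w^\top Qw\le-\lambda$.

**Negative curvature is found.** Suppose that $\lambda_{\min}(Q)<-4\lambda$. Then $\alpha:=\|G\|>1+4\gamma$. Let $u$ be a unit eigenvector for $\alpha$. Couple a trial from $v_0$ with the trial from its reflection $v_0'=v_0-2\langle u,v_0\rangle u$, and put $\bar v_k=v_k-v_k'$.

Suppose that (B.1) holds and neither trial returns. Induction gives $\|\bar v_k\|\le(\alpha+2\nu)^k\|\bar v_0\|$ and

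$$\|\bar v_K-G^K\bar v_0\|\le\big((\alpha+2\nu)^K-\alpha^K\big)\|\bar v_0\|\le\tfrac12\alpha^K\|\bar v_0\|.$$

Consequently,

$$(1+4\gamma)^K|\langle u,v_0\rangle|\le\|\bar v_K\|\le2(1+2\gamma)^Kr_0.$$

Since $(1+4\gamma)/(1+2\gamma)\ge e^\gamma$, this forces $|\langle u,v_0\rangle|\le r_0/(4\sqrt d)$, an event of probability at most $1/4$.

So at least one of the coupled trials returns with probability at least $1/2$. They have the same law, so each returns with probability at least $1/4$. Search thus answers "none" with probability at most $(3/4)^{K'}\le\eta'/2$. ∎

## C Descent and Oracle Complexity

We use two consequences of strong concavity. First, by (2.1),

$$\mathcal M(z)\ge\max_{y'}F(x,y')\ge\inf P-\sigma^2/2.\tag{C.1}$$

Second, let $\widetilde F$ be $F$ plus an affine function, and put $q=\nabla_y\widetilde F(z)$. Since $-I\preceq\nabla^2_{yy}F\preceq-I/\kappa$,

$$\widetilde F(x,y+q)\le\widetilde F(z)+\|q\|^2,\qquad\|\nabla_y\widetilde F(x,y+q)\|\le(1-1/\kappa)\|q\|.\tag{C.2}$$

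### C.1 Proof of Lemma 4.3

Put $a=\|\nabla_yF(z)\|$, and recall that $\|g-\nabla F(z)\|\le\sigma$.

At an ascent step, $a\ge4\kappa\sigma$. By concavity, $F$ increases by at most $a^2+\sigma a\le\frac54a^2$. By (C.2), the new value of $\|\nabla_yF\|$ is at most $(1-\frac1\kappa)a+\sigma\le(1-\frac3{4\kappa})a$. The penalty term falls by at least $\frac{15}8a^2$, so $\mathcal M$ falls by at least $\frac58a^2\ge\sigma^2$.

At a descent step, $a\le6\kappa\sigma$. The change in $\mathcal M$ is at most

$$-\sigma(\|g_x\|-\sigma)+\tfrac12\sigma^2+2\kappa(2a\sigma+\sigma^2)\le(-30\kappa^2+\tfrac32+26\kappa^2)\sigma^2\le-\sigma^2.\qquad∎$$

### C.2 Proof of Lemma 4.4

Write $z^t,q^t$ for the state before iteration $t=0,\dots,\tau-1$, with $z^0=\bar z$. The move is $h^t=(0,q^t)\pm v^t$, where $v^t=sw$. In the last iteration, we set $v^t=0$ and perform the update formally, so that $z^\tau=z'$.

Define the estimation error and the tilted merit value by

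$$e^t=\nabla_yF(z^t)-q^t,\qquad\mathcal M^t=F(z^t)-\langle e^t,y^t-\bar y\rangle+2\kappa\|q^t\|^2.$$

We have $\mathbb Ee^0=0$ and $\mathbb E\|e^0\|^2\le\sigma^2/b$. Given the past and $h^t$, the increment $e^{t+1}-e^t$ has mean zero and second moment at most $\|h^t\|^2/b$.

**One iteration.** Condition on everything before the sign is drawn. Put $\widetilde F(z)=F(z)-\langle e^t,y-\bar y\rangle$, so that $\nabla_y\widetilde F(z^t)=q^t$. Write $q=q^t$, $v=v^t$ and $H=\nabla^2F(z^t+(0,q))$. Averaging over the sign, (C.2) and Taylor's formula give

$$\mathbb E\widetilde F(z^{t+1})\le\widetilde F(z^t)+\|q\|^2+\tfrac12v^\top Hv+\tfrac\rho6\|v\|^3.$$

With Young's inequality, they also give

$$\begin{aligned}\mathbb E\|\nabla_y\widetilde F(z^{t+1})\|^2&\le(1+\tfrac1\kappa)\big[(1-\tfrac1\kappa)^2\|q\|^2+\|\Pi Hv\|^2\big]+(1+\kappa)\tfrac{\rho^2}4\|v\|^4\\&\le(1-\tfrac1\kappa)\|q\|^2+2\|\Pi Hv\|^2+\tfrac\kappa2\rho^2\|v\|^4.\end{aligned}$$

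Now $q^{t+1}=\nabla_y\widetilde F(z^{t+1})-(e^{t+1}-e^t)$. The terms of $\mathcal M^{t+1}$ that are linear in $e^{t+1}-e^t$ have mean zero. Hence

$$\begin{aligned}\mathbb E\mathcal M^{t+1}-\mathcal M^t&\le-\|q\|^2+\tfrac12v^\top Q(H)v+\tfrac\rho6\|v\|^3+\kappa^2\rho^2\|v\|^4+\tfrac{2\kappa}b\mathbb E\|h^t\|^2\\&\le-\tfrac\lambda4\mathbb E\|h^t\|^2.\end{aligned}\tag{C.3}$$

The last step uses $\mathbb E\|h^t\|^2=\|q\|^2+\|v\|^2$ and $v^\top Q(H)v\le-\lambda\|v\|^2$, together with

$$\rho s/6\le\lambda/12,\qquad\kappa^2\rho^2s^2\le\lambda/32,\qquad2\kappa/b\le\lambda/8.$$

**Displacement.** Temporarily replace $\tau$ by $\min\{\tau,T\}$, where $T\ge1$. Put $\Gamma=\mathbb E\sum_{t<\tau}\|h^t\|^2$, and write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$. Both $x^t$ and $e^t$ are martingales, so

$$|x^\tau-\bar x|_2^2\le\Gamma,\qquad|e^\tau-e^0|_2^2\le\Gamma/b,\qquad|e^\tau|_2^2\le(\sigma^2+\Gamma)/b.$$

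Also $\mathbb E\sum_{t<\tau}\|q^t\|^2\le\Gamma$ and $\|q^\tau\|\le\|q^{\tau-1}\|+\|h^{\tau-1}\|$. Thus $|q^0|_2\le\sqrt\Gamma$ and $|q^\tau|_2\le2\sqrt\Gamma$.

Strong concavity gives

$$\|y^\tau-\bar y\|\le\kappa\big(\|\nabla_yF(z^\tau)-\nabla_yF(\bar z)\|+\|x^\tau-\bar x\|\big).$$

The gradient difference equals $q^\tau-q^0+e^\tau-e^0$. Therefore

$$|y^\tau-\bar y|_2\le5\kappa\sqrt\Gamma,\qquad|z^\tau-\bar z|_2^2\le26\kappa^2\Gamma.\tag{C.4}$$

**Removing the tilt.** We have $\mathbb E\mathcal M^0\le\mathcal M(\bar z)+2\kappa\sigma^2/b$ and

$$\mathcal M(z^\tau)=\mathcal M^\tau+\langle e^\tau,\ y^\tau-\bar y+4\kappa q^\tau\rangle+2\kappa\|e^\tau\|^2.$$

Sum (C.3), and apply the Cauchy–Schwarz and Young inequalities:

$$\begin{aligned}\mathbb E\mathcal M(z^\tau)-\mathcal M(\bar z)&\le-\frac\lambda4\Gamma+13\kappa\sqrt{\frac{\Gamma(\sigma^2+\Gamma)}b}+\frac{4\kappa(\sigma^2+\Gamma)}b\\&\le-\frac{3\lambda}{16}\Gamma+\frac{680\kappa^2}{\lambda b}(\sigma^2+\Gamma)\\&\le-\frac{3\lambda}{16}\Gamma+\frac\lambda{432\kappa^2}(\sigma^2+\Gamma).\end{aligned}\tag{C.5}$$

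By (C.1), $\Gamma$ stays bounded as $T\to\infty$. Every iteration except the last has $\|v^t\|=s$, so $s^2\mathbb E(\tau-1)\le\Gamma$. The walk therefore ends almost surely. By Fatou's lemma and monotone convergence, (C.4) and (C.5) hold without truncation.

A walk that does not halt ends at distance more than $\sigma$ from $\bar z$. So (C.4) gives $\sigma^2(1-\mathsf p)\le26\kappa^2\Gamma$. Since $s\le\sigma/(16\kappa)$, it follows that

$$\sigma^2+\Gamma\le27\kappa^2\Gamma+\sigma^2\mathsf p,\qquad s^2\mathbb E\tau\le2\Gamma+s^2\mathsf p.$$

Substituting these bounds in (C.5) proves the lemma. ∎

### C.3 Proof of Theorem 4.1

By (2.1) and (C.1), $\mathcal M(z_0)-\inf\mathcal M\le4\Delta+5\kappa\sigma^2$. Count each ascent step, descent step and walk iteration as one *step*. A run halts at most once, so the halting probabilities of its walks sum to at most $1$.

Sum Lemmas 4.3 and 4.4 over any finite number of outer iterations, and let that number grow. The expected number of steps until halting is at most

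$$K_\star=\Big\lceil\frac{16(4\Delta+6\kappa\sigma^2)}{\lambda s^2}\Big\rceil=O\big(d\kappa^4\varepsilon_2^{-3}(\kappa+\Delta/\sigma^2)\big).$$

Restart from $z_0$ after every $2K_\star$ steps, for at most $K_\eta=\lceil\log_2(2/\eta)\rceil$ runs. By Markov's inequality, some run halts with probability at least $1-\eta/2$. With $\eta'=\eta/(4K_\star K_\eta)$, every call to Search is correct with probability at least $1-\eta/2$.

On both events, the method returns a point $\bar z$ with $\|\nabla f(\bar z)\|\le35\kappa^2\sigma\le\varepsilon_1$. At that moment, $\|z'-\bar z\|\le\sigma$, and $H=\nabla^2F(z')$ satisfies $Q(H)\succeq-4\lambda I$. By (2.1), $H\in\partial_\delta^2f(\bar z)$. By Lemma 4.1, $S(H)\succeq-\varepsilon_2I$.

Each step costs $O(b)+\widetilde O(\kappa^6\varepsilon_2^{-3})=\widetilde O(\kappa^6\varepsilon_2^{-3})$ gradients. Restoring $\ell$ gives the stated bound. ∎

## D Proofs of the Lock Lemmas

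### D.1 Proof of Lemma 5.1

The function $\psi$ vanishes on $[0,1]$ and equals $t$ on $[2,\Lambda]$. It is at least $\Lambda$ on $[\Lambda,\infty)$ and constant on $[2\Lambda,\infty)$. It also satisfies

$$0\le\psi(t)\le\min\{t,2\Lambda\},\qquad|\psi'(t)|+t|\psi''(t)|\le C,\qquad t\le2(1+\psi(t))\ \text{ for }t\le2\Lambda.\tag{D.1}$$

**Part 1.** Fix a unit vector $v=(v_x,v_y)$, and let dots denote derivatives along $v$. Put

$$\nu_j^2=\langle u_j,v_x\rangle^2+\langle u_j,v_y\rangle^2,\qquad G_i^2=\sum_j2^{-|i-j|}\nu_j^2.$$

Then $\nu_i\le G_i$ and $\sum_iG_i^2\le3$. We have $|\dot t_j|\le2\sqrt{Nt_j}\,\nu_j$ and $\ddot t_j=2N\nu_j^2$. By (D.1), the quantities $\psi_j=\psi(t_j)$ satisfy

$$|\dot\psi_j|\le C\sqrt{N(1+\psi_j)}\,\nu_j,\qquad|\ddot\psi_j|\le CN\nu_j^2.$$

Since $\sum_j2^{-|i-j|}(1+\psi_j)\le3W_i$, Cauchy–Schwarz gives $|\dot W_i|\le C\sqrt{NW_i}\,G_i$. Also $|\ddot W_i|\le CNG_i^2$. Hence

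$$|\dot\theta_i|\le C\beta\sqrt{N/W_i}\,G_i,\qquad|\ddot\theta_i|\le C\beta NG_i^2/W_i.$$

Put $q_i=x_iy_i$, so that $|q_i|\le t_i/N$ and $|\dot q_i|\le\sqrt{t_i/N}\,\nu_i$. Differentiating $g$ gives

$$\dot g-v^\top Dz=-2\sum_i\dot\theta_iq_i,\qquad\ddot g-v^\top Dv=-2\sum_i(2\dot\theta_i\dot q_i+\ddot\theta_iq_i).$$

If $t_i\ge\Lambda$, then $W_i>\Lambda$, so $\theta_i$ is locally constant and contributes nothing. Otherwise $t_i\le2W_i$, and

$$|\dot\theta_iq_i|\le C\beta G_i\sqrt{t_i/N},\qquad|\dot\theta_i\dot q_i|+|\ddot\theta_iq_i|\le C\beta G_i^2.$$

Summing over $i$ and using $\sum_it_i/N\le\|z\|^2$, we obtain

$$\|\nabla g-Dz\|\le C\beta\|z\|,\qquad\|\nabla^2g-D\|\le C\beta.$$

We also have $|g|\le C\|z\|^2$ and $\|\nabla g\|\le C\|z\|$, while

$$\|\nabla\phi\|\le\frac{C\beta}{\sqrt{1+\|z\|^2}},\qquad\|\nabla^2\phi\|\le\frac{C\beta}{1+\|z\|^2}.$$

The argument of $\chi$ in $\mathrm{key}$ is the squared norm of an orthogonal projection of $z$. So $\phi\cdot\mathrm{key}\cdot\arctan\omega$ and its first two derivatives are bounded by $C$. The product rule now gives the two estimates. The bounds by $C_\beta$ follow because $L_U=0$ for $\|z\|\ge\Lambda^2$.

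**Part 2.** We have $W_1>\Lambda$ and $W_{i+1}/W_i\in[1/2,2]$, which give the first two claims. If $\theta_i=1$, then $Bu_i=-u_i$. If $\theta_i<1$, then $t_i<\Lambda$, so $x_i^2<\Lambda/N$. Thus

$$\|Bx\|^2\ge\|x\|^2-\sum_{i:\,\theta_i<1}x_i^2\ge\|x\|^2-\Lambda.$$

**Part 3.** For $j>i+E$, summing the geometric series gives $W_j\le1+3\Lambda2^{-E}\le2\le\sqrt\Lambda$. ∎

### D.2 Proof of Lemma 5.2

Since $\mathrm{key}(z)<1$, we have $\sum_{j>N/2}t_j(z)<2N$. If $\|z'-z\|\le1$, then $\sum_{j>N/2}t_j(z')\le(\sqrt2+1)^2N<6N$.

Use $\psi(t_j)\le2\Lambda$ for $j\le N/2$, and $\psi(t_j)\le t_j$ for $j>N/2$. This gives

$$\sum_{i>N/2}W_i(z')\le\frac N2+2\Lambda+4\Lambda+18N\le25N.$$

Because $\theta_i\le W_i/\sqrt\Lambda$, the mean of $\theta_i(z')$ over $i>N/2$ is at most $50/\sqrt\Lambda\le1/2$.

Write $\bar B=I-2\sum_i\bar\theta_iu_iu_i^\top$. The bound on the mean passes to the convex combination, so some $\bar\theta_i$ is at most $1/2$. By Lemma 5.1(2), $\bar\theta_1=1$ and $|\bar\theta_{i+1}-\bar\theta_i|\le C\beta$. At the first index with $\bar\theta_i\le1/2$, we have $\|\bar Bu_i\|=|1-2\bar\theta_i|\le C\beta$. ∎

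## E Proof of the Lower Bound

### E.1 Proof of Lemma 5.3

We have $|h|\le C_\beta J$, $\|\nabla h\|\le C_\beta\sqrt J$ and $\|\nabla^2h\|\le C_\beta$. The map $\pi$ is the identity on $R\mathbb B$, and $\|\pi\|\le\sqrt2R$. Its first and second derivatives are bounded by $C$ and $C/R$, respectively. Thus

$$\|\nabla_wf\|\ge\tfrac\beta{20}\|w\|-C_\beta\sqrt J,$$

with a constant independent of $R$. Choose $R$ to be a large enough constant multiple of $\sqrt J$ that $\|\nabla_wf\|\ge1$ whenever $\|w\|\ge R-2$.

**Part 1.** The chain rule gives $\|\nabla^2f\|\le C_\beta(1+\sqrt J/R)\le C_\beta$. By Lemma 5.1(1) and the disjointness of the supports of the $\alpha_k$,

$$\nabla_{yy}^2f\preceq(-1+C\beta)I\preceq-\tfrac12I.$$

Near any point with $w=0$ and $\|z\|<1$, we have

$$f=\tfrac\beta{40}\|w\|^2+\tfrac12\|x\|^2-\tfrac12\|y\|^2+g(z),\tag{E.1}$$

where $g$ belongs to the first lock. Hence $\nabla f(0)=0$ and $P(0)=0$. Finally, $P(w,x)\ge f(w,x,0)\ge-C_\beta J$.

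**Part 2.** Suppose that $\|\nabla f(w,z)\|\le\beta/40$. Then $\|w\|<R-2$, so $\pi$ is the identity near the unit ball around $w$. Put $\omega=V^\top w$. No coordinate $\omega_j$ lies in $[2,5]$, since that would give

$$\langle v_j,\nabla_wf\rangle\le\tfrac\beta4+(A-1)-A<-\tfrac\beta{40}.$$

Assume that $\omega_J\le5$. Let $k$ be the first index with $\omega_k<2$, so that $\omega_j>5$ for $j<k$. On a neighborhood of the unit ball around $(w,z)$, we then have $\alpha_k=1$, and all other $\alpha_j$ vanish. From now on, $B$, $u_i$ and $\mathrm{key}$ refer to lock $k$.

We first bound $z$. By Lemma 5.1(1), the vectors

$$r_x=(1-\tfrac54\phi)x+\phi By,\qquad r_y=\phi Bx-y$$

have norm at most $C\beta(1+\|z\|)$. Since $\|B\|\le1$, the bound on $r_y$ gives $1+\|z\|\le2+4\|x\|$ for small $\beta$. By Lemma 5.1(2),

$$\langle x,r_x+\phi Br_y\rangle=(1-\tfrac54\phi)\|x\|^2+\phi^2\|Bx\|^2\ge\tfrac12\|x\|^2-\Lambda.$$

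The left side is at most $C\beta\|x\|(1+\|x\|)$, so $\|z\|\le C\sqrt\Lambda$. For small $\beta$, it follows that $\phi=1$ near the unit ball around $z$.

Next, $\mathrm{key}(z)<1$. Otherwise, treating $\omega_k\le-1$ and $-1<\omega_k<2$ separately, we would have

$$\langle v_k,\nabla_wf\rangle\le\frac\beta{20}\omega_k-\frac\beta{1+\omega_k^2}\le-\frac\beta{20}.$$

Now take any $H\in\partial_1^2f(w,z)$. By Lemma 5.1(1),

$$\|H_{xx}+\tfrac14I\|\le C\beta,\qquad\|H_{yx}-\bar B\|\le C\beta,$$

where $\bar B$ is as in Lemma 5.2. Take the index $i$ from that lemma, and let $a=(0,u_i)$ in the $(w,x)$-space. Since $\|H_{yy}^{-1}\|\le2$,

$$a^\top S(H)a\le-\tfrac14+C\beta+2(C\beta)^2<-\tfrac18.$$

So $(w,z)$ is not a $(\beta/40,1/8,1)$-GLMP.

**Part 3.** Use the frame of the first lock, and put $x'=\sqrt{\Lambda/N}\sum_{j\le E}u_j$. The map $y^\star$ is $2\ell_0$-Lipschitz and vanishes at the origin. Hence $z'=(x',y^\star(0,x'))$ has norm at most $C_\beta/\sqrt N<1$.

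By (E.1) and Lemma 5.1(1), the Hessian of $P$ at each of $(0,0)$ and $(0,x')$ is block diagonal. Its $w$-block is $\frac\beta{20}I$. Its $x$-block is within $C\beta$ of $B^2-\frac14I$, with $B$ evaluated at $0$ and at $z'$, respectively.

At $0$, we have $\theta_j=0$ for $j>E$. At $z'$, we have $t_j\ge\Lambda$, and hence $\theta_j=1$, for $j\le E$. The matrices $B(0)$ and $B(z')$ are diagonal in a common basis, so $B(0)^2+B(z')^2\succeq I$. The average of the two Hessians therefore has $x$-block at least $(\frac14-C\beta)I$, and it is positive definite. ∎

### E.2 Proof of Theorem 5.1

Let $p=\lfloor\underline d/2\rfloor$. For a small constant $c_1>0$ depending on $\beta$, let $N$ be the largest even integer at most $c_1p/\log p$. Let $1\le J\le c_1p/\log p$, and put $T=\lfloor N/(2E)\rfloor$. Draw the frames $U_1,\dots,U_J,V$ independently and uniformly.

We first show that an algorithm making fewer than $JT$ queries finds a $(\beta/40,1/8,1)$-GLMP of (5.1) with probability at most $1/p$. By conditioning on its random bits, we may assume that it is deterministic. We may also assume that it makes exactly $JT$ queries, the last of which is its output. Index the queries lexicographically by $(k,i)$, with $1\le k\le J$ and $0\le i<T$.

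**What a query reveals.** For $0\le i\le T$, let $\mathcal R_{k,i}$ consist of

- all columns of $U_1,\dots,U_{k-1}$,
- the vectors $v_1,\dots,v_{k-1}$, and
- the first $iE$ columns of $U_k$.

A point $(w,z)$ *touches* $v_j$ if $|\langle v_j,\pi(w)\rangle|\ge1$. It touches a lock vector $u$ if $\|z\|\le\Lambda^2$ and $N(\langle u,x\rangle^2+\langle u,y\rangle^2)\ge1$.

Define $f_{k,i}$ by two changes to the formula for $f$. Replace $\omega_j$ by $0$ for $j\ge k$, and in lock $k$ replace $t_j$ by $0$ for $j>iE$. The later locks and the key of lock $k$ then vanish. By the computation in Lemma 5.1(3), so do the $\theta_j$ of lock $k$ with $j>(i+1)E$. Hence $f_{k,i}$ is determined by $\mathcal R_{k,i+1}$.

If a point touches no vector outside $\mathcal R_{k,i}$, then $f=f_{k,i}$ near it. Indeed, $\zeta(\omega_j)=\Psi(\omega_j)=0$ nearby for all $j\ge k$. In lock $k$, either $\phi$ vanishes nearby, or $t_j<1$ nearby for all $j>iE$. In the second case, $\psi(t_j)=0$ for these $j$, and $\mathrm{key}=0$ because $iE\le N/2$.

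**Simulation.** Answer query $(k,i)$ using $f_{k,i}$. By induction, the simulated query $(k,i)$ is a function of $\mathcal R_{k,i}$.

Given $\mathcal R_{k,i}$, each remaining frame vector $u$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. So for a fixed vector $a\ne0$,

$$\mathbb P\{|\langle u,a\rangle|\ge t\|a\|\}\le2e^{-pt^2/4}.$$

The query therefore touches a given remaining vector with probability at most

$$\max\big\{4e^{-p/(8N\Lambda^4)},\ 2e^{-p/(8R^2)}\big\}\le p^{-5},$$

provided that $c_1$ is small enough. There are at most $JT\cdot J(N+1)\le p^4$ pairs of a query and a vector.

With probability at least $1-1/p$, no such touch occurs. The simulation then agrees with the true run, and the output does not touch $v_J$. By Lemma 5.3(2), the output is not a GLMP.

**Scaling.** Reach dimensions $n$ and $m$ by adding separate variables with objective $\frac12\|x''\|^2-\frac12\|y''\|^2$. This preserves Lemma 5.3 and the argument above. Put

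$$\varrho=\frac{40\ell_0r}\beta,\qquad\widetilde f=\frac{\ell\varrho^2}{\ell_0}f(\cdot/\varrho).$$

The gradient of $\widetilde f$ is $\ell$-Lipschitz, and $\widetilde f$ is $\mu$-strongly concave in $y$ when $\kappa\ge2\ell_0$. Its gradient vanishes at $0$, and its initial gap is at most $C_\beta\ell r^2J$. If $\varepsilon_2\le\ell/(8\ell_0)$, every $(\varepsilon_1,\varepsilon_2,\delta)$-GLMP of $\widetilde f$ rescales to a $(\beta/40,1/8,1)$-GLMP of $f$.

For a small constant $c_2>0$, take

$$J=\Big\lfloor c_2\min\Big\{\frac\Delta{\ell r^2},\frac p{\log p}\Big\}\Big\rfloor.$$

Then Assumption 3.1 holds, and $J\ge1$ when $C_0$ is large. Since $T=\Omega(p/\log p)$ and $1/p\le3/\underline d$, part 1 follows. Part 2 follows from Lemma 5.3(3), because $\varrho C_\beta/\sqrt N\le r$ when $\underline d$ is large. ∎
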